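\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Local null control of the Burgers-alpha model]
{On the local null control of the Burgers-alpha model: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of a theorem of Araruna,
Fern\'andez-Cara and Souza: on a bounded interval with Dirichlet conditions,
the Burgers-$\alpha$ system is locally null-controllable in any time by
bounded interior controls, uniformly in $\alpha>0$. The control is obtained by
repeating one explicit formula on a sequence of shrinking time intervals. No
Carleman estimate, linear null controllability theorem, Lyapunov functional or
compactness argument is used for this result. We also show that any initial
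datum in $H^1_0$ can be driven to zero in a time that depends on its maximum
norm but not on $\alpha$, and we recover the passage to the limit
$\alpha\to0^+$ along subsequences.
\end{abstract}

\maketitle

\section{Introduction and main results}

Fix a length $L>0$, a time $T>0$ and a nonempty interval $(a,b)\subset(0,L)$,
on which the control acts. For $\alpha>0$, the controlled Burgers-$\alpha$
system reads
\begin{equation}\label{sys}
\left\{
\begin{array}{lll}
y_t-y_{xx}+zy_x=v1_{(a,b)} & \text{in} & (0,L)\times(0,T),\\
z-\alpha^2z_{xx}=y & \text{in} & (0,L)\times(0,T),\\
y=z=0 & \text{on} & \{0,L\}\times(0,T),\\
y(\cdot,0)=y_0 & \text{in} & (0,L).
\end{array}
\right.
\end{equation}
Here $v$ is the control and $(y,z)$ is the state. The velocity $y$ is
transported by its filtered version $z$. For $\alpha=0$ the filter disappears
and one finds the Burgers equation
\begin{equation}\label{burgers}
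y_t-y_{xx}+yy_x=v1_{(a,b)},
\end{equation}
with the same boundary and initial conditions. System \eqref{sys} belongs to
the family of Holm and Staley \cite{HS} and is a one-dimensional counterpart
of the Leray-$\alpha$ model of turbulence.

We write $\|\cdot\|_2$ for the norm of $L^2(0,L)$, $\|\cdot\|_\infty$ for the
supremum norm of a function on its domain, and $\|\cdot\|_{L^r(L^2)}$ for the
mixed norms on the time interval under consideration. We abbreviate
$y(\cdot,t)$ to $y(t)$. The letter $C$ denotes constants that depend only on
$a$, $b$ and $L$. A solution is called \emph{strong} if $y$ belongs to
\[
Y_T:=L^2\big(0,T;H^2(0,L)\cap H^1_0(0,L)\big)\cap H^1\big(0,T;L^2(0,L)\big),
\]
a space continuously embedded in $C^0([0,T];H^1_0(0,L))$. A \emph{null
control} for $y_0$ is a function $v$ for which
\begin{equation}\label{null}
y(T)=0 .
\end{equation}

Null controls for \eqref{burgers} are studied in \cite{FI,FCG}, among other
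works. The problem for \eqref{sys} was first treated by Araruna,
Fern\'andez-Cara and Souza \cite{AFS}; see \cite{AFS2} for the Leray-$\alpha$
model and \cite{ArFS} for global results with three scalar controls. Our
purpose is to give an elementary proof of the main theorem of \cite{AFS}, in
the following form.

\begin{thm}\label{T1}
There is a constant $C_0=C_0(a,b,L)$ with the following property. Let $T>0$
and $\delta:=e^{-C_0(1+1/T)}$. For every $\alpha>0$ and every
$y_0\in H^1_0(0,L)$ with $\|y_0\|_2\le\delta$, there is a control
$v_\alpha\in L^\infty((a,b)\times(0,T))$ such that \eqref{sys} has a unique
strong solution, this solution satisfies \eqref{null}, and
\[
\|v_\alpha\|_\infty\le\delta^{-1}\|y_0\|_2\le1 .
\]
\end{thm}

Since $\|y_0\|_2\le\sqrt L\,\|y_0\|_\infty$, this contains
\cite[Theorem~1]{AFS}, where $y_0$ is assumed small in $L^\infty$. The other
two results in the introduction of \cite{AFS} are covered by the next
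statements.

\begin{thm}\label{T2}
For every $R>0$ there is a time $T=T(R,a,b,L)$ such that, for all $\alpha>0$
and all $y_0\in H^1_0(0,L)$ with $\|y_0\|_\infty\le R$, there are a control
with $\|v_\alpha\|_\infty\le C$ and a strong solution of \eqref{sys}
satisfying \eqref{null}.
\end{thm}

In \cite[Theorem~2]{AFS} it is assumed that $\|y_0\|_\infty<\pi/L$. The case
of larger data is left open in \cite[Remark~2]{AFS} and
\cite[Section~5.4]{AFS2}.

\begin{thm}\label{T3}
Let $T>0$, $y_0\in H^1_0(0,L)$ and $\alpha_n\to0^+$. Let $(y_n,z_n)$ be strong
solutions of \eqref{sys} with $\alpha=\alpha_n$ that satisfy \eqref{null} and
whose controls $v_n$ are bounded in $L^\infty$ uniformly in $n$. Then, along a
subsequence, $v_n\to v$, $y_n\to y$ and $z_n\to y$ weakly-$*$ in $L^\infty$,
where $y$ is a strong solution of \eqref{burgers} with control $v$, $y(0)=y_0$
and $y(T)=0$.
\end{thm}

The proof of Theorem~\ref{T1} rests on one formula. Let $\varphi$ be a smooth
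function supported in $(a,b)$ that has the same sine coefficients as $y_0$ up
to a frequency $N$, and let $S(t)$ be the heat semigroup. Then
\begin{equation}\label{formula}
u(t)=S(t)(y_0-\varphi)+(1-t/\tau)\,\varphi
\end{equation}
starts from $y_0$ and solves the heat equation with a smooth source supported
in $(a,b)$. At time $\tau$ only strongly damped high frequencies remain.
Applied to \eqref{sys}, the same source produces the same result up to a
quadratic error. We then start again with a larger $N$ and a smaller $\tau$.

Let us compare this with the known routes.
\begin{itemize}
\item In \cite{AFS}, the velocity $z$ is frozen and the resulting linear
equation is controlled by a theorem based on Carleman estimates \cite{IY}. The
control is made bounded by cut-offs and local parabolic regularity, and
Schauder's theorem closes the argument. None of these steps occurs here.
\item The shortest treatment of \eqref{burgers} that we know is in Marbach's
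notes \cite[Sections~2.5 and~3.3]{M}. It uses two time iterations. The first
is that of Lebeau and Robbiano \cite{LR}, with alternating active and passive
phases, and gives null controls of cost $e^{C/T}$ for the heat equation. The
second, a form of the method of Liu, Takahashi and Tucsnak \cite{LTT}, removes
the nonlinear error. Here one iteration removes both errors, and the heat
equation is never controlled exactly to zero.
\item Xiang \cite{X} already passes from a spectral inequality to nonlinear
null controllability in a single iteration, for the two-dimensional
Navier--Stokes system. Each step there solves a nonlinear closed-loop system
and estimates a Lyapunov functional weighted in frequency. Formula
\eqref{formula} replaces both.
\end{itemize}

The iteration scheme is thus borrowed from \cite{LR,X,M}, and the form of
$\delta$ is the one found in \cite{X}. The function $\varphi$ may be viewed as
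an impulse control, as in \cite{PWX}, or as an oblique projection of $y_0$, as
in \cite{KR,RS}. Its size is governed by a classical inequality of Tur\'an
type for sine polynomials. We prove it in a few lines by factoring the
polynomial and averaging its logarithm, a classical device (compare
\cite{Mah}). Our contribution is the short argument that results from
combining these ideas through \eqref{formula}.

Section~\ref{S2} contains the two tools that we need, and Section~\ref{S3}
completes the proof of Theorem~\ref{T1}. Theorems~\ref{T2} and~\ref{T3} are
proved in Sections~\ref{S4} and~\ref{S5}. Section~\ref{S6} collects some
comments.

\section{Preliminaries}\label{S2}

With $\lambda=L/\pi$, the functions
$(\lambda y,\lambda z,\lambda^3v)(\lambda x,\lambda^2t)$ solve \eqref{sys} on
$(0,\pi)$ with parameter $\alpha/\lambda$. This change affects only the
constants in our statements, so \emph{from now on $L=\pi$}.

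\subsection{The Cauchy problem}

The operators $S(t)$ and $K_\alpha:=(Id-\alpha^2\partial_x^2)^{-1}$ multiply
$\sin jx$ by $e^{-j^2t}$ and by $(1+\alpha^2j^2)^{-1}$, respectively. Every
$w\in H^1_0(0,\pi)$ satisfies
$\|w\|_\infty\le\frac12\int_0^\pi|w_x|\,dx\le\|w_x\|_2$. Hence, by Parseval's
identity,
\begin{equation}\label{K}
\|K_\alpha w\|_\infty\le\|(K_\alpha w)_x\|_2
\le\min\Big\{\|w_x\|_2,\ \frac{\|w\|_2}{2\alpha}\Big\}.
\end{equation}

For $\tau>0$, let $X_\tau:=C^0([0,\tau];L^2)\cap L^2(0,\tau;H^1_0)$, with the
norm
\[
\|w\|_X:=\max\big\{\|w\|_{L^\infty(L^2)},\ \|w_x\|_{L^2(L^2)}\big\}.
\]
The solution of the Dirichlet heat equation with datum $y_0$ and source $f$ is
\[
\mathcal H(y_0,f)(t):=S(t)y_0+\int_0^tS(t-s)f(s)\,ds .
\]
It belongs to $X_\tau$ and satisfies
\begin{equation}\label{heat}
\|\mathcal H(y_0,f)\|_X\le\|y_0\|_2+\|f\|_{L^1(L^2)} .
\end{equation}
Indeed, the case $f=0$ follows from Parseval's identity and the general case
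from Minkowski's inequality. We also use the standard fact that $\mathcal H$
is continuous from $H^1_0\times L^2(0,\tau;L^2)$ to $Y_\tau$.

Set $B(w,\bar w):=\mathcal H\big(0,(K_\alpha w)\bar w_x\big)$. By \eqref{K}
and \eqref{heat},
\begin{equation}\label{B}
\|B(w,\bar w)\|_X\le\|w_x\|_{L^2(L^2)}\|\bar w_x\|_{L^2(L^2)}
\le\|w\|_X\|\bar w\|_X .
\end{equation}
This bound is the source of the uniformity in $\alpha$. By a \emph{solution}
of \eqref{sys} on $[0,\tau]$ we mean a function $y\in X_\tau$, together with
$z=K_\alpha y$, such that
\begin{equation}\label{mild}
y=u-B(y,y),\qquad u:=\mathcal H(y_0,v1_{(a,b)}).
\end{equation}
For $y\in Y_\tau$, this is equivalent to \eqref{sys} holding almost
everywhere. By the semigroup property, solutions can be restricted to
subintervals and joined end to end.

\begin{propo}\label{P1}
Let $\alpha,\tau>0$, $y_0\in L^2(0,\pi)$ and
$v\in L^\infty((a,b)\times(0,\tau))$, and let $u$ be as in \eqref{mild}.
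\begin{itemize}
\item[a)] If $\|u\|_X\le1/8$, there is a solution with
$\|y\|_X\le2\|u\|_X$ and $\|y-u\|_X\le4\|u\|_X^2$.
\item[b)] There is at most one solution, and it is strong if
$y_0\in H^1_0(0,\pi)$.
\end{itemize}
\end{propo}

\begin{proof}
a) By \eqref{B}, the map $w\mapsto u-B(w,w)$ sends the closed ball
$\|w\|_X\le2\|u\|_X$ into itself, with Lipschitz constant at most
$4\|u\|_X\le1/2$. Its fixed point $y$ satisfies
$\|y-u\|_X\le\|y\|_X^2\le4\|u\|_X^2$.

b) The difference $d=y-\bar y$ of two solutions satisfies
$d=-B(d,y)-B(\bar y,d)$. Divide $[0,\tau]$ into finitely many intervals on
each of which $\|y_x\|_{L^2(L^2)}+\|\bar y_x\|_{L^2(L^2)}\le1/2$. On the first
one, \eqref{B} gives $\|d\|_X\le\frac12\|d\|_X$, so $d=0$ there. The same then
holds on the others in turn.

By the second bound in \eqref{K}, $z$ is bounded. So $v1_{(a,b)}-zy_x$ lies in
$L^2(0,\tau;L^2)$, and $y\in Y_\tau$ when $y_0\in H^1_0$.
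\end{proof}

Since $z=K_\alpha y$ has two more space derivatives than $y$, strong solutions
have all the regularity of the states considered in \cite{AFS}.

\subsection{Copying the low frequencies into the control region}

For a real number $N\ge1$, let $E_N$ be the real span of the functions
$\sin jx$ with $1\le j\le N$.

\begin{lemma}\label{L1}
For every $N\ge1$ and $y_0\in L^2(0,\pi)$ there is
$\varphi\in C_c^\infty(a,b)$ such that $y_0-\varphi$ is orthogonal to $E_N$ in
$L^2(0,\pi)$ and
\[
\|\varphi\|_\infty+\|\varphi''\|_\infty\le e^{CN}\|y_0\|_2 .
\]
\end{lemma}

\begin{proof}
Fix $\eta\in C_c^\infty(a,b)$ with $\eta\ge0$ and $\int\eta\,dx=1$, and put
\[
\gamma:=\|\eta\|_\infty\int_0^{2\pi}\big|\log\sin(x/2)\big|\,dx<\infty .
\]
We first show that
\begin{equation}\label{turan}
\int_0^\pi\eta\,p^2\,dx\ge e^{-4\gamma N}\|p\|_\infty^2
\qquad\forall p\in E_N .
\end{equation}
Let $p\ne0$ have highest frequency $n\le N$. Then $e^{inx}p(x)$ is a
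polynomial of degree $2n$ in $e^{ix}$, so
\[
|p(x)|=c\prod_{j=1}^{2n}\big|e^{ix}-r_je^{i\theta_j}\big|,
\qquad c>0,\quad r_j\ge0,\quad\theta_j\in\mathbb R .
\]
With $s=(x-\theta_j)/2$, the $j$-th factor equals $|e^{is}-r_je^{-is}|$. It is
at most $1+r_j$ and, as the imaginary part shows, at least $(1+r_j)|\sin s|$.
Therefore
\[
|p(x)|\ge\|p\|_\infty\prod_{j=1}^{2n}\Big|\sin\frac{x-\theta_j}2\Big| .
\]
Take logarithms and integrate against $\eta$. Since $\log|\sin(x/2)|$ is
$2\pi$-periodic, each factor contributes at least $-\gamma$, whence
$\int\eta\log p^2\,dx\ge\log\|p\|_\infty^2-4\gamma N$. Jensen's inequality for
the probability measure $\eta\,dx$ now gives \eqref{turan}.

In particular, $\int\eta\,pq\,dx$ is an inner product on $E_N$. So there is a
unique $p\in E_N$ such that
\[
\int_0^\pi\eta\,pq\,dx=\int_0^\pi y_0\,q\,dx\qquad\forall q\in E_N .
\]
Set $\varphi:=\eta p$, so that $y_0-\varphi$ is orthogonal to $E_N$. Choosing
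$q=p$ and using \eqref{turan}, we find
$\|p\|_\infty\le\sqrt\pi\,e^{4\gamma N}\|y_0\|_2$. The sine coefficients of
$p$ are bounded by $2\|p\|_\infty$, so $|p'|$ and $|p''|$ are at most
$2N^3\|p\|_\infty$. The estimate for $\varphi$ follows from the Leibniz rule.
\end{proof}

\section{Local null controllability of the Burgers-$\alpha$ model}\label{S3}

We first describe one step of the construction, and then repeat it.

\begin{propo}\label{P2}
There is $\kappa=\kappa(a,b)\ge1$ with the following property. Let $\alpha>0$,
$N\ge2\kappa$, $\tau=2\kappa/N$ and $\|y_0\|_2\le e^{-3\kappa N}$. Then there
are a control $v$ and a solution $y$ of \eqref{sys} on $[0,\tau]$ such that
\[
\|v\|_\infty+\|y\|_X\le e^{\kappa N}\|y_0\|_2,\qquad
\|y(\tau)\|_2\le e^{-\kappa N}\|y_0\|_2 .
\]
\end{propo}

\begin{proof}
For the moment, let $N\ge1$ and $\tau\in[1/N,1]$ be arbitrary. Take $\varphi$
from Lemma~\ref{L1} and set
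\[
u(t):=S(t)(y_0-\varphi)+\Big(1-\frac t\tau\Big)\varphi,\qquad
v(t):=-\frac1\tau\,\varphi-\Big(1-\frac t\tau\Big)\varphi'' .
\]
Then $v(t)$ is supported in $(a,b)$, $u(0)=y_0$ and $u_t-u_{xx}=v$; that is,
$u=\mathcal H(y_0,v1_{(a,b)})$. We have
$\|v\|_\infty\le N\|\varphi\|_\infty+\|\varphi''\|_\infty$ and, by
\eqref{heat}, $\|u\|_X\le\|y_0\|_2+\sqrt\pi\,\|v\|_\infty$. So Lemma~\ref{L1}
provides $\kappa\ge1$, depending only on $a$ and $b$, such that
\begin{equation}\label{size}
\max\big\{\|v\|_\infty,\ \|u\|_X,\ \|y_0-\varphi\|_2\big\}
\le\tfrac18\,e^{\kappa N}\|y_0\|_2 .
\end{equation}

With this $\kappa$, let $N$, $\tau$ and $y_0$ be as in the statement. Then
$\tau\in[1/N,1]$ and $\|u\|_X\le1/8$. Proposition~\ref{P1} gives a solution
$y$ with $\|y\|_X\le2\|u\|_X$, and the first estimate follows from
\eqref{size}. Finally, $u(\tau)=S(\tau)(y_0-\varphi)$, and $y_0-\varphi$
contains only frequencies larger than $N$. As $N^2\tau=2\kappa N$, we get
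\begin{align*}
\|y(\tau)\|_2&\le e^{-N^2\tau}\|y_0-\varphi\|_2+4\|u\|_X^2\\
&\le\tfrac18\,e^{-\kappa N}\|y_0\|_2+\tfrac1{16}\,e^{2\kappa N}\|y_0\|_2^2
\le e^{-\kappa N}\|y_0\|_2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $C_0:=24\kappa^2$ and $T_*:=\min\{T,1\}$. For $k\ge0$, define
\[
N_k:=\frac{8\kappa}{T_*}\Big(\frac43\Big)^k,\qquad
t_k:=T_*\Big(1-\Big(\frac34\Big)^k\Big).
\]
Then $N_k\ge2\kappa$, $t_{k+1}-t_k=2\kappa/N_k$ and
$\delta\le e^{-C_0/T_*}=e^{-3\kappa N_0}$. Put
$\rho:=\|y_0\|_2/\delta\le1$. We construct $v$ and $y$ on $[0,t_k]$ by
induction, in such a way that
\begin{equation}\label{ind}
\|y(t_k)\|_2\le\rho\,e^{-3\kappa N_k}.
\end{equation}
This holds for $k=0$. If it holds for some $k$, we apply Proposition~\ref{P2}
on $[t_k,t_{k+1}]$, with $N=N_k$ and initial datum $y(t_k)$. We obtain
\[
\|y(t_{k+1})\|_2\le\rho\,e^{-4\kappa N_k}=\rho\,e^{-3\kappa N_{k+1}},
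\]
which is \eqref{ind} for $k+1$, and also
\begin{equation}\label{pieces}
\|v\|_\infty+\|y\|_X\le\rho\,e^{-2\kappa N_k}
\qquad\text{on }[t_k,t_{k+1}].
\end{equation}

This defines $v$ and $y$ on $[0,T_*)$, and we extend both by zero to
$[T_*,T]$. By \eqref{pieces}, $\|v\|_\infty\le\rho$. Since the bounds in
\eqref{pieces} are summable, $y\in L^2(0,T;H^1_0)$ and $y(t)\to0$ in $L^2$ as
$t\to T_*$. Hence $y\in X_T$. Identity \eqref{mild} holds for $t<T_*$, and at
$t=T_*$ by continuity. Joining this solution with the zero solution, we see
that $y$ solves \eqref{sys} on $[0,T]$ and satisfies \eqref{null}. By
Proposition~\ref{P1}~b), it is unique and strong.
\end{proof}

\section{Large time null controllability}\label{S4}

To prove Theorem~\ref{T2}, we let the system evolve freely until
Theorem~\ref{T1} applies, as in \cite{AFS}. The decay is obtained from the
usual exponential barrier instead of an energy estimate, and this removes the
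restriction on the data.

We recall the weak maximum principle. Let $z$ be bounded, and let
$w\in L^2(0,\tau;H^2)\cap H^1(0,\tau;L^2)$ satisfy $w_t-w_{xx}+zw_x\le0$, with
$w\le0$ at $t=0$ and at $x=0,\pi$. Then $w\le0$. Indeed, multiplication by
$w_+$ gives $\frac d{dt}\|w_+\|_2^2\le\frac12\|z\|_\infty^2\|w_+\|_2^2$, and
Gronwall's lemma applies. It follows that every strong solution of \eqref{sys}
satisfies
\begin{equation}\label{max}
\|z(t)\|_\infty\le\|y(t)\|_\infty\le\|y_0\|_\infty+t\|v\|_\infty .
\end{equation}
For the second inequality, take $w=\pm y-\|y_0\|_\infty-t\|v\|_\infty$. For
the first, note that $z(t)$ is of class $C^2$, and that $\pm z\le\pm y$ at an
interior maximum of $\pm z(t)$.

\begin{proof}[Proof of Theorem~\ref{T2}]
Take first $v=0$. By the second bound in \eqref{K}, the bilinear map $B$ has
norm at most $\beta:=\sqrt\tau/(2\alpha)$ on $X_\tau$. The contraction in the
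proof of Proposition~\ref{P1} therefore works whenever $\beta\|u\|_X\le1/8$.
As $\|u\|_X\le\sqrt\pi R$, we obtain a strong solution on an interval whose
length depends only on $\alpha$ and $R$. By \eqref{max}, the bound
$\|y(t)\|_\infty\le R$ is preserved. So the solution can be continued for all
time, and $|z|\le R$.

Let $\mu:=R+1$, $\sigma:=\frac12\mu e^{-\mu\pi}$ and $\psi(x):=2-e^{-\mu x}$.
Then $1\le\psi\le2$ and
\[
-\psi''+z\psi'=\mu(\mu+z)e^{-\mu x}\ge2\sigma\ge\sigma\psi .
\]
The maximum principle applies to $w=\pm y-Re^{-\sigma t}\psi$ and yields
\[
\|y(t)\|_\infty\le2Re^{-\sigma t}\qquad\forall t\ge0,\quad\forall\alpha>0 .
\]
Let $\delta$ be the radius given by Theorem~\ref{T1} for the control time $1$,
and choose $T_0>0$ with $2\sqrt\pi Re^{-\sigma T_0}\le\delta$. We keep $v=0$
on $(0,T_0)$ and apply Theorem~\ref{T1} on $(T_0,T_0+1)$ to the datum
$y(T_0)\in H^1_0$. This proves the result with $T=T_0+1$.
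\end{proof}

\section{Controllability in the limit}\label{S5}

This section follows the compactness argument of \cite[Section~5]{AFS} and is
included for completeness.

\begin{proof}[Proof of Theorem~\ref{T3}]
By \eqref{max}, $y_n$ and $z_n$ are bounded in $L^\infty$. Multiplying the
equation by $y_n$, we get
\[
\frac d{dt}\|y_n\|_2^2+\|(y_n)_x\|_2^2
\le\|z_n\|_\infty^2\|y_n\|_2^2+2\pi\|v_n\|_\infty\|y_n\|_\infty .
\]
Hence $v_n1_{(a,b)}-z_n(y_n)_x$ is bounded in $L^2(0,T;L^2)$, and $y_n$ is
bounded in $Y_T$. By the Aubin--Lions lemma \cite{S}, $Y_T$ is compactly
embedded in $L^2(0,T;H^1_0)$. So, along a subsequence, $v_n\to v$ weakly-$*$
in $L^\infty$, and $y_n\to y$ weakly in $Y_T$ and strongly in
$L^2(0,T;H^1_0)$. Moreover,
\[
z_n-y=K_{\alpha_n}(y_n-y)+(K_{\alpha_n}y-y)\to0
\quad\text{in }L^2(0,T;H^1_0),
\]
by \eqref{K} for the first term and by dominated convergence in the sine
series for the second. Consequently $z_n(y_n)_x\to yy_x$ in $L^1(0,T;L^2)$,
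and $y$ solves \eqref{burgers}. The values at $t=0$ and $t=T$ pass to the weak
limit in $Y_T$. Finally, $y_n$ and $z_n$ are bounded in $L^\infty$ and
converge to $y$ in $L^2$, so they converge weakly-$*$ in $L^\infty$.
\end{proof}

\section{Additional comments and questions}\label{S6}

\subsection{Other filters and rougher data}

The construction in Section~\ref{S3} uses the nonlinearity only through
\eqref{B}. The assumptions $\alpha>0$ and $y_0\in H^1_0$ served only to show
that the state is strong. Thus, if solutions are understood in the sense of
\eqref{mild}, Theorem~\ref{T1} holds for all $y_0\in L^2(0,\pi)$ with
$\|y_0\|_2\le\delta$, and with $K_\alpha$ replaced by any linear operator $K$
such that $\|Kw\|_\infty\le\|w_x\|_2$ on $H^1_0(0,\pi)$. The choice $K=Id$
gives the Burgers equation.

\subsection{The form of the control}

On each interval $(t_k,t_{k+1})$, the control is smooth in $x$ and affine in
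$t$. It is computed from the first $\lfloor N_k\rfloor$ sine coefficients of
$y(t_k)$ by solving one linear system, whose matrix has the entries
$\int_0^\pi\eta(x)\sin jx\,\sin lx\,dx$. This rule does not involve $\alpha$,
which affects the control only through the values $y(t_k)$.

\subsection{Large data in a prescribed time}

The Burgers equation is not globally null-controllable in small time
\cite{FCG}. In view of Theorem~\ref{T3}, the smallness assumption in
Theorem~\ref{T1} cannot in general be dropped while keeping the controls
bounded uniformly in $\alpha$. The question of global null controllability in
an arbitrary time for a fixed $\alpha>0$, raised in \cite[Section~6.2]{AFS},
is not addressed by our argument.

\end{document}
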